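# THE KAPLAN–MEIER ESTIMATOR IS ADMISSIBLE UNDER INTEGRATED SQUARED ERROR ONLY BY A DOUBLY EXPONENTIALLY SMALL MARGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ i.i.d. lifetimes with survival function $F$ are right censored by independent i.i.d. variables with survival function $G$. The loss is squared error integrated over a finite interval against a positive weight density. Fix $0<\kappa<1$ and a prior guess, which is one survival curve or a smooth parametric family of curves with positive densities. We construct an estimator which, for all large $n$, has strictly smaller risk than the Kaplan–Meier estimator at every $(F,G)$ where the Kaplan–Meier risk exceeds $\exp(-2^{\kappa n})$, and is nowhere worse by more than this amount. Suppose that the guess is correct, that $G$ has a density on the interval, and that follow-up can pass its end. There is then an explicit threshold $\kappa^*(F,G)$. If $\kappa<\kappa^*$, our estimator reduces the asymptotic risk by a constant factor. If $\kappa>\kappa^*$, no estimator that obeys the same bound at all pairs, discrete ones included, gains more than an exponentially small amount.

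*Key words and phrases.* Survival curve estimator, censored data, admissibility, Stein effect, stepwise Bayes.

## 1. Introduction and summary

Can a prior guess improve the Kaplan–Meier (KM) estimator [10] without doing harm when the guess is wrong? Susarla and Van Ryzin [18] showed that their Dirichlet process Bayes estimator has mean square error $O(n^{-1})$ and the same limit law as the KM estimator. A fixed Dirichlet prior therefore changes nothing at first order, and they rested their case on small sample properties, among them admissibility. Rai, Susarla and Van Ryzin [14] then estimated the prior from the data, shrinking toward the exponential family. In their simulations this generally did better than the KM estimator.

Decision theory later seemed to rule out a theorem to that effect. Under squared error with a fixed weight, the empirical distribution function is admissible (Cohen and Kuo [5], Brown [4]), and so is the KM estimator (Meeden, Ghosh, Srinivasan and Vardeman [12]). These proofs pass through finite sample spaces, where Stein's paradox cannot occur (Gutmann [8]). The positive results known to us change the problem. They use a weight depending on $F$ [4], a restricted parameter space (Phadia and Yu [13]), or asymptotic risk comparisons (Read [15], Fienberg and Holland [6]).

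This paper keeps the loss of [18], the exact risk and the full parameter space. We determine how much excess risk must be tolerated somewhere in order to obtain a gain of James–Stein size [9] at the guess. The answer is

$$\exp\{-2^{(\kappa^*+o(1))n}\},$$

where $n\kappa^*$ is asymptotically the number of observed deaths plus the number of runs of censored observations. Theorem 4.1 gives the construction and Theorem 5.1 the converse, under the assumptions below. To our knowledge both are new even for uncensored data.

We now fix the notation. Let $X_1,\dots,X_n$ be i.i.d. with $F(u)=P(X_1>u)$. Let $Y_1,\dots,Y_n$ be i.i.d. with $G(u)=P(Y_1>u)$ and independent of the $X_i$. We observe $Z_i=\min(X_i,Y_i)$ and $\delta_i=[X_i\le Y_i]$, where brackets denote an indicator. An observation with $\delta_i=1$ is called a death. The phrase "all $(F,G)$" refers to all pairs of distributions on $(0,\infty)$, with no continuity assumed.

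Put $H=FG$ and $d\Lambda(s)=-dF(s)/F(s-)$. Let $d(s)$ be the number of deaths at $s$, and $r(s)$ the number of $Z_i\ge s$. The KM estimator is

$$K(u)=\prod_{s\le u}\Big(1-\frac{d(s)}{r(s)}\Big),\qquad 0/0=0,$$

so that it stays constant after the last observation.

The loss is $\int_0^T(\hat F-F)^2\,dw$, where $T<\infty$ and $w$ has a positive integrable density. After changing the time scale and normalizing, we may take $T=1$ and $dw=du$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $R(\hat F)=E\|\hat F-F\|^2$. A *correction* is a statistic $b$ with values in $L^2(0,1)$. Its excess risk is

$$\Delta(b)=R(K+b)-R(K)=2\ell(b)+E\|b\|^2,\qquad \ell(b)=E\langle b,K-F\rangle. \tag{1.1}$$

It depends on $(F,G)$ and is convex in $b$.

The prior guess is a family $\{F_\beta:\beta\in B\}$ of survival curves on $[0,1]$, where $B\subset\mathbb R^p$ is open and $p\ge0$. We assume:

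**(A1)** Each $F_\beta$ is absolutely continuous with a positive density, and $F_\beta(1)>0$.

**(A2)** The map $\beta\mapsto F_\beta\in L^2(0,1)$ is twice continuously differentiable, and $\beta_j=\langle F_\beta,e_j\rangle$ for some orthonormal $e_1,\dots,e_p$.

A single curve is the case $p=0$. The whole exponential family is a case of $p=1$, with $e_1=1$.

Call $(F,G)$ *regular* if $F$ and $G$ are absolutely continuous on $[0,1]$ and $H(1)>0$. For such a pair let $h_1=-F'G$ and $h_0=-G'F$, and define

$$\kappa^*(F,G)=\int_0^1\Big(h_1+\frac{h_0h_1}{h_0+h_1}\Big)\,du. \tag{1.2}$$

Without censoring, $\kappa^*=1-F(1)$. Throughout, $0<\kappa<1$ is fixed and

$$\varepsilon_n=\exp(-2^{\kappa n}).$$

Section 2 defines the depth of a sample, which is about $n\kappa^*$. Section 3 contains the main idea: an excess risk incurred on samples of one depth can be exchanged for roughly its square, incurred on samples of the next lower depth. Section 4 builds a shrinkage estimator whose excess risk is small enough to start this process. Section 5 shows that no method can achieve more than one squaring per unit of depth.

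We use the Harris, Efron–Stein and bounded differences inequalities as given in [2]. We also use the fact that

$$W(t)=\sum_{s\le t}d(s)-\int_0^t r\,d\Lambda$$

is a martingale with predictable variation $\int_0^t r(s)(1-\Lambda\{s\})\,d\Lambda(s)$ (Gill [7]). Here $\Lambda\{s\}$ denotes the jump at $s$.

## 2. The depth of a sample

A *word* of length $k$ is a sequence of $k$ observations from the sample, at times $z_1<\dots<z_k$, which begins with a death and has no two consecutive censored terms. In this definition an observation exceeding 1 is regarded as censored at time 2. The *depth* $D$ is the greatest length of a word, and is 0 if there is none.

Let $\sigma=n^{-2}$. A word is *separated* if $z_{j+1}\ge z_j+\sigma$ for each $j<k$ and $z_k\le1-\sigma$. Let $D_*$ be the greatest length of a separated word, and put

$$P_k=P(D_*\ge k).$$

**LEMMA 2.1.** *Deleting one observation lowers each of $D$ and $D_*$ by $0$, $1$ or $2$. If $P_k\le\frac12$, then $P_{k+s}\le\frac12P_k$ for $s=\lceil4\sqrt n\rceil$.*

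**PROOF.** Delete a term from a word, and delete the next term too if it is censored. What remains is a word or is empty, and separation is preserved. This proves the first assertion.

Let $f=(D_*-k+1)_+$, and let $f_i$ be its value without observation $i$. Then $0\le f-f_i\le2[D_*\ge k]$. The Efron–Stein inequality gives

$$\operatorname{Var}f\le\sum_iE(f-f_i)^2\le4nP_k.$$

Also $(Ef)^2\le P_kEf^2\le\frac12Ef^2$. Hence $Ef^2\le8nP_k$, and Markov's inequality completes the proof. ∎

**LEMMA 2.2.** *If $(F,G)$ is regular, then $ED/n$ and $ED_*/n$ converge to $\kappa^*(F,G)$.*

**PROOF.** The observations in $(0,1]$ are almost surely distinct. So $D$ is the number of deaths in $(0,1]$ plus the number of those deaths whose immediate successor is censored.

Let $z<1$ be a Lebesgue point of $h_0$ and $h_1$ with $h_1(z)>0$. Put $a_0(v)=\int_z^vh_0$ and $a(v)=\int_z^v(h_0+h_1)$. Given that subject 1 dies at $z$, the probability that its successor is censored is

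$$\int_z^1(n-1)(1-a)^{n-2}\,da_0+o(1)=\int_z^1\frac{a_0}{a}\,(n-1)(n-2)\,a(1-a)^{n-3}\,da+o(1).$$

This tends to $h_0(z)/(h_0(z)+h_1(z))$. Dominated convergence gives the limit of $ED/n$.

Let $M$ count the observations in $(0,1]$ that lie within $\sigma$ of 1 or of another observation. Then $D-1-2M\le D_*\le D$. For almost every $z<1$ we have $nP(|Z_1-z|\le\sigma)\to0$. Thus $EM=o(n)$. ∎

## 3. Reduction of the excess risk

The results of this section hold for all $(F,G)$, and the corrections do not depend on $(F,G)$. The first lemma concerns the bias of the Bayes estimator of [18] whose prior is a unit mass to the right of $u$.

**LEMMA 3.1.** *For every $u$, $EK(u)\ge F(u)$. If $H(u)>0$, then*

$$E\{K(u)\mid Z_1>u\}\ge F(u)+\frac{1-F(u)}n.$$

**PROOF.** Condition on $Z_1>u$, and let $M(t)$ be the conditional mean of $K(t)$ for $t\le u$. At time $s\le u$, only $r(s)-1$ of the subjects at risk can die. The martingale property for subjects $2,\dots,n$ gives

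$$dM(s)=-\{M(s-)-a(s)\}\,d\Lambda(s),\qquad a(s)=E\{K(s-)/r(s)\mid Z_1>u\}.$$

Since $d(1/F)=d\Lambda/F$, it follows that $M(u)/F(u)=1+\int_0^ua\,d(1/F)$. Now $K(s-)\ge r(s)/n$, so $a\ge1/n$. This proves the second assertion.

The first assertion is well known. It is trivial if $F(u)=0$. Otherwise it follows from the same computation without conditioning, with $a(s)=E\{K(s-)[r(s)=0]\}\ge0$. ∎

The next two lemmas each give a correction whose gain is proportional to $P_k$ and which is supported on samples of depth at least $k-2$ or $k-1$. The first has polynomial size but uses two units of depth. The second is much larger but uses only one.

**LEMMA 3.2.** *For $3\le k\le n$ there is a correction $b$ with $|b|\le n^5[D_*\ge k-2]$ and $\ell(b)\le-P_k$.*

**PROOF.** Let $N^+(u)$ be the number of observations exceeding $u$. Let $E_u$ be the event that these observations contain a separated word of length $k-2$. Put

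$$b(u)=-n^4N^+(u)[E_u].$$

The bound on $|b|$ is clear.

Fix $u$ with $0<H(u)<1$ and condition on $Z_1>u$. Generate each other observation from three independent ingredients: an early value drawn conditionally on $Z\le u$, a late value drawn conditionally on $Z>u$, and a coin that selects one of them.

Then $K(u)$ depends only on the coins and the early values, and $[E_u]$ depends only on the coins and the late values. Both are nondecreasing when a coin is turned from early to late. For $K(u)$ this holds because no $d(s)$ increases and no $r(s)$ decreases for $s\le u$. Apply Harris's inequality to the coins, and then use the independence of the early and late values. This shows that $K(u)$ and $[E_u]$ have nonnegative conditional covariance.

The same holds for each subject in place of subject 1. By Lemma 3.1,

$$E\{N^+(u)[E_u](K(u)-F(u))\}\ge\frac{1-F(u)}n\sum_iP(Z_i>u,\ E_u)\ge\frac{1-F(u)}nP(E_u). \tag{3.1}$$

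The inequality between the two ends is immediate when $H(u)$ is 0 or 1.

Suppose that a separated word of length $k$ begins at $z_1$. For each $u\in[z_1,z_1+\sigma)$, some $X_i$ is at most $u$, and $E_u$ occurs. When $X_i\le u$, the word required by $E_u$ must come from the other subjects. Hence

$$\sigma P_k\le\int_0^1\sum_iP(X_i\le u,\ E_u)\,du\le n\int_0^1(1-F(u))P(E_u)\,du.$$

Together with (3.1), this gives $\ell(b)\le-n^2\sigma P_k=-P_k$. ∎

**LEMMA 3.3.** *For $n\ge10$ and $3\le k\le n$ there is a correction $b$ with $|b|\le n^{3n}[D_*\ge k-1]$ and $\ell(b)\le-P_k$.*

**PROOF.** Let $A_j$ be the event that observations $1,\dots,j$, in that order, form a separated word. Then $P_k\le n^kP(A_k)$. Put $\phi=1-F((Z_1+\sigma)-)$ and

$$b_1(u)=\sigma^{-1}[A_k]\,[Z_1\le u<Z_1+\sigma].$$

Wherever $b_1(u)\ne0$ we have $K(u)\le1-1/n$ and $1-F(u)\le\phi$. Treating the cases $2n\phi\le1$ and $2n\phi>1$ separately, we get

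$$\langle b_1,K-F\rangle\le[A_k]\Big(\phi-\frac1n\Big)\le[A_k]\Big((2n\phi)^n-\frac1{2n}\Big). \tag{3.2}$$

To cancel the positive term, let

$$A'=A_{k-1}\cap\{Z_i<Z_1+\sigma\text{ for all }i\ge k\}.$$

Let $\mathcal F$ be generated by the first $k-1$ observations. On $A_{k-1}$ we have $P(A'\mid\mathcal F)\ge\phi^n$. On $A'$, the time $z=Z_{k-1}$ is the unique largest observation. Define

$$b_2(u)=[A'][u>z]\Big\{\delta_{k-1}+(1-\delta_{k-1})\Big(\frac{1+z}2-u\Big)\Big\}.$$

In the next two displays we work on $A'$, hold $z$ fixed, and let $X$ be a new lifetime. If $\delta_{k-1}=1$, then $K=0$ on $[z,1]$, and

$$\langle b_2,K-F\rangle=-\int_z^1F\,du\le-\sigma P(X\ge z+\sigma).$$

If $\delta_{k-1}=0$, then $K$ is constant on $[z,1]$ and $b_2$ has integral zero. Hence

$$\langle b_2,K-F\rangle=-\tfrac12E\{(X-z)(1-X)[z<X<1]\}\le-\tfrac12\sigma^2P(z+\sigma\le X\le1-\sigma).$$

In a word, a censored term can be followed only by a death. So in both cases the right side is at most $-\frac12\sigma^2P(A_k\mid\mathcal F)$. Therefore

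$$\ell(b_2)\le-\tfrac12\sigma^2E\{\phi^n[A_k]\}. \tag{3.3}$$

Take $b=2n^{k+1}\{b_1+2\sigma^{-2}(2n)^nb_2\}$. By (3.2) and (3.3), $\ell(b)\le-n^kP(A_k)\le-P_k$. This correction vanishes outside $A_{k-1}$, and $|b|\le6\cdot2^nn^{2n+5}\le n^{3n}$. ∎

**THEOREM 3.1.** *For all $n$ exceeding a number that depends only on $\kappa$, there is a correction $c_n$ with the following property. Suppose that a correction $b$ satisfies*

$$\|b\|\le1,\qquad b=0\text{ unless }D_*\ge\kappa n+n^{2/3},\qquad\Delta(b)\le n^{-14}\text{ for all }(F,G). \tag{3.4}$$

*Then for all $(F,G)$,*

$$\Delta\big((1-n^{-1})b+c_n\big)\le(1-n^{-1})\min\{\Delta(b),0\}+2n^{-2}\varepsilon_n\{\varepsilon_n-R(K)\}. \tag{3.5}$$

**PROOF.** Let $k_0=\lceil\kappa n+\sqrt n\rceil$. We first show that

$$\Delta(b)\le n^{-13}P_{k_0}. \tag{3.6}$$

This is clear if $P_{k_0}>\frac12$. Otherwise, repeated use of Lemma 2.1 gives

$$\Delta(b)\le3P(D_*\ge\kappa n+n^{2/3})\le3\cdot2^{-n^{1/6}/5}P_{k_0}$$

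for large $n$, and (3.6) follows.

Let $j_1=\lceil\log_2(7n)\rceil$, $j_2=k_0-2j_1-2$ and $j_*=j_1+j_2$. Starting from $k_0$, apply Lemma 3.2 $j_1$ times, lowering $k$ by two each time. Then apply Lemma 3.3 $j_2$ times, lowering $k$ by one each time. This gives levels $k_0>\dots>k_{j_*}=2$ and corrections $b^{(j)}$, $0\le j<j_*$, such that

$$\ell(b^{(j)})\le-P_{k_j},\qquad|b^{(j)}|\le C_j[D_*\ge k_{j+1}].$$

Here $C_j=n^5$ for $j<j_1$, and $C_j=n^{3n}$ for $j\ge j_1$.

Put $a_0=n^{-11}$ and $a_{j+1}=(C_ja_j)^2$. By (1.1),

$$\Delta(a_jb^{(j)})\le-a_jP_{k_j}+a_{j+1}P_{k_{j+1}}. \tag{3.7}$$

During the first $j_1$ steps, $n^{10}a_j$ starts at $n^{-1}$ and is squared each time. So $a_{j_1}\le n^{-7n}$. During the remaining steps, $n^{6n}a_j$ starts below $e^{-1}$ and is squared each time. Since $j_2\ge\kappa n+1$ for large $n$, we get $a_{j_*}\le\exp(-2^{j_2})\le\varepsilon_n^2$.

By Lemma 3.1, $E\langle K,K-F\rangle\ge R(K)$. Hence

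$$\Delta(-\varepsilon_nK)\le-2\varepsilon_nR(K)+\varepsilon_n^2. \tag{3.8}$$

Set

$$c_n=n^{-2}\Big\{\sum_{j<j_*}a_jb^{(j)}-\varepsilon_nK\Big\}.$$

The braces contain at most $n$ terms, so the weights $1-n^{-1},n^{-2},\dots,n^{-2}$ have sum at most 1. Use the convexity of $\Delta$ and $\Delta(0)=0$. The bounds (3.7) telescope, and with (3.8) the left side of (3.5) is at most

$$(1-n^{-1})\Delta(b)-n^{-13}P_{k_0}+2n^{-2}\varepsilon_n\{\varepsilon_n-R(K)\}.$$

Now apply (3.6). ∎

## 4. Shrinkage toward the prior guess

It remains to find a correction that satisfies (3.4) and has a first order gain at the guess. The usual James–Stein correction decays too slowly for our error bounds, so we use one with rapid decay. Write $\omega(x)=1+|x|$.

Let $\Sigma$ be a positive definite matrix of order $p+m$, and let $J$ be an $m\times(p+m)$ matrix of rank $m$. For $\gamma:\mathbb R^m\to\mathbb R^{p+m}$ with Jacobian $\gamma'$, put

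$$\mathcal D\gamma=2\operatorname{tr}(\gamma'J\Sigma)+|\gamma|^2.$$

Let $V\sim N(0,\Sigma)$. When $\gamma$ and $\gamma'$ are bounded, Stein's identity [16] says that

$$E\{2\gamma(\theta+JV)\cdot V+|\gamma(\theta+JV)|^2\}=E\,\mathcal D\gamma(\theta+JV). \tag{4.1}$$

Let $\tau(\Sigma)$ be the sum of all but the $p+2$ largest eigenvalues of $\Sigma$.

**LEMMA 4.1.** *Let $m\ge57$, and let $\mathcal K$ be a compact set of such pairs $(\Sigma,J)$. There are a function $\gamma(x;\Sigma,J)$, smooth in $x$, and constants $c,C>0$ such that on $\mathbb R^m\times\mathcal K$:*

(a) *$\gamma$, its derivatives in $x$ up to order three, and its Lipschitz constant in $(\Sigma,J)$ are bounded by $C\omega(x)^{-55}$;*

(b) *$\mathcal D\gamma(x)\le-c\,\omega(x)^{-56}$;*

(c) *$E\,\mathcal D\gamma(JV)\le-\tau(\Sigma)+1/m$.*

The proof is in the Appendix.

We next record the standard approximations for $K$ in a uniform form. Let $H^1(u)=P(Z_1\le u,\delta_1=1)$, and let $H_n,H_n^1$ be the empirical versions of $H,H^1$. When $H(1)>0$, define on $[0,1]^2$

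$$\Gamma(u,v)=F(u)F(v)\int_0^{u\wedge v}\frac{dH^1(s)}{H(s-)\,(H(s-)-H^1\{s\})}. \tag{4.2}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of this kernel on $L^2(0,1)$. Let $\Gamma_n$ be Greenwood's estimate, obtained by putting $K,H_n,H_n^1$ in (4.2).

Extend $e_1,\dots,e_p$ to an orthonormal basis, and let $\Pi f=(\langle f,e_j\rangle)_{j\le p+m}$. From now on $\Sigma$ and $\Sigma_n$ are the matrices of $\Gamma$ and $\Gamma_n$ on $e_1,\dots,e_{p+m}$. Put $\zeta=\sqrt n\,\Pi(K-F)$.

Let $\Omega$ be the event that each of $\sup|H_n-H|$, $\sup|H^1_n-H^1|$ and $|D_*-ED_*|/n$ is at most $n^{-1/2}\log n$. The Dvoretzky–Kiefer–Wolfowitz inequality [11] and bounded differences give, for all $(F,G)$,

$$P(\Omega^c)\le6\exp\{-\tfrac12(\log n)^2\}. \tag{4.3}$$

**LEMMA 4.2.** *Fix $m$ and $\eta>0$. The following hold for large $n$, uniformly over all $(F,G)$ with $H(1)\ge\eta$.*

(a) *On $\Omega$, $\sup_{[0,1]}|K-F|+\sup_{[0,1]^2}|\Gamma_n-\Gamma|\le Cn^{-1/2}\log n$.*

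(b) *If a smooth function $f$ and its derivatives up to order three are bounded by $\omega^{56}$, then $|Ef(\zeta)-Ef(V)|\le Cn^{-1/4}$, where $V\sim N(0,\Sigma)$.*

(c) *$nR(K)=\sum_j\lambda_j+o(1)$.*

**PROOF.** The two factors in the denominator of (4.2) are monotone and at least $\eta$. On $\Omega$, their empirical versions are within $Cn^{-1/2}\log n$ of them. Integration by parts gives the same error bound for the integral in (4.2). It also gives this bound for $\Lambda_n-\Lambda$, where $d\Lambda_n(s)=dH_n^1(s)/H_n(s-)$.

Duhamel's identity is

$$K(u)-F(u)=-F(u)\int_0^u\frac{K(s-)}{F(s)}\,d(\Lambda_n-\Lambda)(s). \tag{4.4}$$

Its integrand has uniformly bounded variation. Another integration by parts proves (a).

If $H_n(1)>0$, then $d(\Lambda_n-\Lambda)=dW/r$ on $[0,1]$. The opposite event has probability at most $(1-\eta)^n$. Put

$$L(u)=-n^{-1/2}F(u)\int_0^u\frac{F(s-)}{F(s)H(s-)}\,dW(s).$$

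This is a normalized sum of $n$ uniformly bounded, centered, i.i.d. processes with covariance $\Gamma$. By (4.4), the martingale isometry, (a) and (4.3),

$$E\|\sqrt n(K-F)-L\|^2\le CE\int_0^1\Big(\frac{nK(s-)}{r(s)}-\frac{F(s-)}{H(s-)}\Big)^2[r(s)>0]\,d\Lambda(s)+O(n^{-1})\le\frac{C(\log n)^2}n.$$

This proves (c).

Each fixed moment of $|\zeta|$ is bounded by a power of $\log n$, by (a), (4.3) and $|\zeta|\le\sqrt n$. Each fixed moment of $|\Pi L|$ is bounded. So the mean value theorem and the Cauchy–Schwarz inequality give $Ef(\zeta)-Ef(\Pi L)=O(n^{-1/4})$.

Finally, replace the summands of $\Pi L$ one at a time by Gaussian vectors with the same covariance. By Taylor's formula, each replacement changes the expectation of $f$ by $O(n^{-3/2})$. This proves (b). ∎

Choose increasing nonempty compact sets $B_m$ with union $B$.

**LEMMA 4.3.** *Assume* (A1) *and* (A2). *For each $m\ge57$ there is $n_m$ such that, for $n\ge n_m$, some correction $b$ satisfies* (3.4) *and has the following property. If $F=F_\beta$ on $[0,1]$ with $\beta\in B_m$, $H(1)\ge1/m$ and $ED_*\ge\kappa n+n^{9/10}$, then*

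$$n\Delta(b)\le-\tau(\Sigma)+2/m. \tag{4.5}$$

**PROOF.** Constants may depend on $m$, $\kappa$ and the prior guess, but not on $(F,G)$.

*Construction.* When $F=F_\beta$, the quadratic form of $\Gamma$ is

$$\langle e,\Gamma e\rangle=\int_0^1\Big(\int_s^1eF\,du\Big)^2\frac{d\Lambda(s)}{H(s-)}. \tag{4.6}$$

By (A1) it is positive for $e\ne0$. It is smallest when there is no censoring. In that case the kernel is $F_\beta(u\vee v)-F_\beta(u)F_\beta(v)$, which is continuous in $\beta$ as an element of $L^2$. So there is $0<\eta\le1/m$ with $\lambda_{\min}(\Sigma)\ge\eta$ for all $\beta\in B_m$ and all $G$.

Choose a compactly supported $C^2$ map $\nu:\mathbb R^p\to\mathbb R^m$ that equals $(\langle F_\beta,e_{p+j}\rangle)_{j\le m}$ on $B_m$. For $x_1\in\mathbb R^p$ and $x_2\in\mathbb R^m$, put $\Psi(x_1,x_2)=x_2-\nu(x_1)$. Define

$$\xi=\sqrt n\,\Psi(\Pi K),\qquad\theta=\sqrt n\,\Psi(\Pi F),\qquad J_n=\Psi'(\Pi K),\qquad J=\Psi'(\Pi F).$$

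Then

$$|\xi-\theta-J\zeta|\le Cn^{-1/2}|\zeta|^2,\qquad|J_n-J|\le Cn^{-1/2}|\zeta|. \tag{4.7}$$

Let $\mathcal K$ consist of the pairs whose first member has eigenvalues in $[\eta/3,9/\eta^2]$ and whose second member is in the range of $\Psi'$. Take $\gamma$ from Lemma 4.1. Define

$$U_n=(\kappa+n^{-1/10}-D_*/n)_++(\eta-H_n(1))_++(\eta-\lambda_{\min}(\Sigma_n))_+,$$

$$\chi_n=\exp(-n^{1/5}U_n)\,[U_n\le\tfrac12n^{-1/10}],$$

with $\chi_n=0$ if $H_n(1)=0$. Since $\operatorname{tr}\Sigma_n\le H_n(1)^{-2}$, for large $n$ the condition $\chi_n>0$ implies $(\Sigma_n,J_n)\in\mathcal K$. Let $\hat\gamma=\gamma(\xi;\Sigma_n,J_n)$ where this is defined, and $\hat\gamma=0$ elsewhere. Set

$$b=n^{-1/2}\chi_n\sum_{j\le p+m}\hat\gamma_je_j.$$

The first two conditions in (3.4) hold for large $n$.

*Risk.* If $H(1)<\eta/3$, then $b=0$ on $\Omega$, and (4.3) gives the third condition in (3.4). Suppose that $H(1)\ge\eta/3$. Define $U$ like $U_n$, using $ED_*$, $H(1)$ and $\Sigma$. On $\Omega$ we have $|U_n-U|\le Cn^{-1/2}\log n$. If $U>n^{-1/10}$, then again $b=0$ on $\Omega$.

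We may therefore assume $U\le n^{-1/10}$. Then $(\Sigma,J)\in\mathcal K$, and $(\Sigma_n,J_n)\in\mathcal K$ on $\Omega$. With $\chi=\exp(-n^{1/5}U)$, we have on $\Omega$

$$|\chi_n-\chi|\le C\chi n^{-3/10}\log n+\exp(-\tfrac12n^{1/10}). \tag{4.8}$$

Put

$$\hat\Phi=2\hat\gamma\cdot\zeta+|\hat\gamma|^2,\qquad\Phi(v)=2\gamma(\theta+Jv;\Sigma,J)\cdot v+|\gamma(\theta+Jv;\Sigma,J)|^2.$$

Since $\chi_n^2\le\chi_n$, we have $n\Delta(b)\le E\chi_n\hat\Phi$.

Now $\omega(\theta)\le\omega(\theta+x)\omega(x)$. So by Lemma 4.1(a), $\Phi$ and its first three derivatives are bounded by $C\omega(\theta)^{-55}\omega(v)^{56}$. The same inequality, with (4.7) and Lemma 4.2(a), gives on $\Omega$

$$|\hat\Phi|\le C(\log n)^{56}\omega(\theta)^{-55},\qquad|\hat\Phi-\Phi(\zeta)|\le Cn^{-1/2}(\log n)^{58}\omega(\theta)^{-55}.$$

Off $\Omega$, both $\hat\Phi$ and $\Phi(\zeta)$ are $O(\sqrt n)$. Combining these bounds with (4.3), (4.8), Lemma 4.2(b) and (4.1), we obtain

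$$n\Delta(b)\le\chi\{E\,\mathcal D\gamma(\theta+JV)+Cn^{-1/4}\omega(\theta)^{-55}\}+O(n^{-15}). \tag{4.9}$$

By Lemma 4.1(b), the expectation in (4.9) is at most $-c'\omega(\theta)^{-56}$ for some $c'>0$. The expression in braces can thus be positive only if $\omega(\theta)\ge c'n^{1/4}/C$. In that case it is at most a constant times $n^{-14}$. Hence $\Delta(b)\le C'n^{-15}$ for all $(F,G)$, which completes (3.4).

Under the conditions stated for (4.5), we have $\theta=0$ and $U=0$. So (4.5) follows from (4.9) and Lemma 4.1(c). ∎

**THEOREM 4.1.** *Assume* (A1) *and* (A2), *and let $0<\kappa<1$. There are estimators $\tilde F_n$ and an integer $n_0$, depending only on $\kappa$ and the prior guess, with the following properties.*

(a) *For all $n\ge n_0$ and all $(F,G)$,*

$$R(\tilde F_n)-R(K)\le2n^{-2}\varepsilon_n\{\varepsilon_n-R(K)\},\qquad\varepsilon_n=\exp(-2^{\kappa n}).$$

*In particular, $R(\tilde F_n)\le R(K)+\varepsilon_n$ everywhere, and $R(\tilde F_n)<R(K)$ wherever $R(K)>\varepsilon_n$.*

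(b) *If $(F,G)$ is regular, $F=F_\beta$ on $[0,1]$ for some $\beta\in B$, and $\kappa<\kappa^*(F,G)$, then*

$$\limsup_{n\to\infty}\frac{R(\tilde F_n)}{R(K)}\le\frac{\lambda_1+\dots+\lambda_{p+2}}{\sum_{j\ge1}\lambda_j}<1.$$

**PROOF.** Take the numbers $n_m$ strictly increasing. For $n_m\le n<n_{m+1}$, let $b$ be the correction of Lemma 4.3, and put

$$\tilde F_n=K+(1-n^{-1})b+c_n.$$

Part (a) follows from Theorem 3.1.

In (b), the conditions for (4.5) hold for large $n$, by Lemma 2.2 and because $m\to\infty$. The matrix $\Sigma$ is a compression of $\Gamma$, so

$$\tau(\Sigma)\ge\operatorname{tr}\Sigma-(\lambda_1+\dots+\lambda_{p+2}),$$

and $\operatorname{tr}\Sigma\to\sum_j\lambda_j$. Now (3.5), (4.5) and Lemma 4.2(c) give the first inequality in (b). By (4.6), every $\lambda_j$ is positive, which gives the second. ∎

**REMARK 4.1.** Survival curves form a closed convex subset of $L^2(0,1)$. Projection onto this set cannot increase the loss, so $\tilde F_n$ may be taken to be a survival curve.

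**REMARK 4.2.** If every $X_i$ exceeds $u$, then $K(u)=1$. So for $n\ge2$,

$$R(K)\ge\int_0^1F^n(1-F)^2\,du\ge\Big(\int_0^1F(1-F)\,du\Big)^n.$$

Whatever $G$ may be, strict improvement in (a) can therefore fail only if $\int_0^1F(1-F)\,du\le\exp(-2^{\kappa n}/n)$.

**REMARK 4.3.** Take a single guess $F_0$, no censoring, and the weight $dw=-dF_0$ on $[0,T]$. As $F_0(T)\to0$, the eigenvalues become proportional to $j^{-2}$. The bound in (b) then tends to $15/(2\pi^2)\approx0.76$.

## 5. Sharpness of the exponent

Call a sample *truncated* if each observation exceeding 1 has been replaced by an observation censored at 2. Call a truncated sample *tie-free* if no time is both a death time and a censoring time. Several deaths at one time are allowed.

The next lemma is a quantitative form of the stepwise Bayes argument of [3] and [12]. Repeated square roots of this kind also occur in error bounds for degenerate systems of convex inequalities (Wang and Pang [19], Sturm [17]).

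**LEMMA 5.1.** *Let $b$ be a bounded correction that depends only on the truncated sample. Suppose that $\Delta(b)\le\varepsilon$ for all $(F,G)$, where $0\le\varepsilon\le1$. Then every tie-free sample $y$ satisfies*

$$\|b(y)\|\le3(8n^4)^n\,\varepsilon^{\,2^{-D(y)-1}}.$$

**PROOF.** We first find a finite substitute for the improper prior $dq/\{q(1-q)\}$. The $n$-point Gauss–Legendre rule on $(0,1)$ is a probability measure that integrates polynomials of degree at most $2n-1$ exactly. Its nodes are the zeros of the shifted Legendre polynomial. That polynomial has modulus 1 at both endpoints, and its derivative is bounded by $2n^2$. So every node has $q(1-q)\ge1/(4n^2)$.

Divide the weights of the rule by $q(1-q)$. This gives a measure $\pi$ of mass at most $4n^2$ such that

$$\int q^i(1-q)^j\,d\pi=\frac{(i-1)!\,(j-1)!}{(i+j-1)!},\qquad i,j\ge1,\quad i+j\le n+1. \tag{5.1}$$

Fix $y$, with distinct death times $x_1<\dots<x_k$. Call $y$ *closed* if its largest observation is a death, and *open* otherwise. Let the censoring distribution be uniform on the set consisting of 2 and the censoring times of $y$. Let the lifetime distribution have hazard $q_j$ at $x_j$, with its remaining mass at 3. If $y$ is closed, fix $q_k=1$. Give the other $q_j$ the product of copies of $\pi$. This prior has mass at most $(4n^2)^n$.

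The resulting model has finitely many possible samples $y'$. All are tie-free, and their probabilities have the form

$$P_q(y')=c(y')\prod_jq_j^{d_j}(1-q_j)^{r_j-d_j},$$

where $d_j=d(x_j)$ and $r_j=r(x_j)$ are computed from $y'$. Also $c(y)\ge(n+1)^{-n}$.

Call $y'$ *full* if it has a death at every $x_j$ and, when $y$ is open, an observation later than all the $x_j$. In particular $y$ is full. In a full sample, $1\le d_j\le r_j-1$ for each free $q_j$. By (5.1), the free hazards are independent under the posterior, with means $d_j/r_j$. So the posterior mean of $F$ on $[0,1]$ is exactly $K$.

It follows that a full sample contributes $M(y')\|b(y')\|^2$ to the integrated excess risk, where $M(y')$ is the integral of $P_q(y')$. The right side of (5.1) is at least $n^{-i}$. Hence

$$M(y)\ge(n+1)^{-n}n^{-n}\ge(2n^2)^{-n}.$$

Next consider words formed from all the observations possible in this model. Their greatest length is $D(y)$. A word of that length contains every $x_j$, since otherwise a death could be inserted. If $y$ is open and $k\ge1$, such a word also ends after $x_k$, since otherwise a censored term could be appended. Hence every sample that is not full has depth less than $D(y)$. If $k=0$, every sample is full.

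Let $s_j$ be the supremum of $\|b\|$ over tie-free samples of depth at most $j$, and put $s_{-1}=0$. On a sample that is not full, the excess loss is at least $-2s_{D(y)-1}$. Integrating $\Delta(b)\le\varepsilon$ against the prior gives

$$M(y)\|b(y)\|^2\le(4n^2)^n(\varepsilon+2s_{D(y)-1}).$$

Thus $s_j^2\le Q(\varepsilon+2s_{j-1})$, where $Q=(8n^4)^n$. By induction, $s_j\le3Q\varepsilon^{2^{-j-1}}$. ∎

**THEOREM 5.1.** *Let $\hat F_n$ be any estimators such that, for all large $n$,*

$$R(\hat F_n)\le R(K)+\exp(-2^{\kappa n})\qquad\text{for all }(F,G).$$

*Then at every regular pair with $\kappa>\kappa^*(F,G)$ there is $c>0$ such that $R(\hat F_n)\ge R(K)-e^{-cn}$ for all large $n$.*

**PROOF.** Fix the regular pair, and clip $\hat F_n$ to $[0,1]$. Average it over any auxiliary randomization. Average it also over the observations exceeding 1, using their conditional law under the fixed pair. The result is $K+b$, where $b$ depends only on the truncated sample and $\|b\|\le1$.

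By Jensen's inequality, the risk has not increased at any pair with the same conditional laws beyond 1 as the fixed pair. Every pair agrees on $[0,1]$ with one of these, and $\Delta(b)$ depends only on the restrictions to $[0,1]$. So $\Delta(b)\le\varepsilon_n$ for all pairs.

Choose $\kappa'$ with $\kappa^*<\kappa'<\kappa$. Under the fixed pair the sample is almost surely tie-free. Lemma 5.1 gives

$$E\|b\|\le3(8n^4)^n\exp\{-2^{(\kappa-\kappa')n-1}\}+P(D>\kappa'n).$$

The last probability is exponentially small, by Lemmas 2.1 and 2.2 and the bounded differences inequality. Since $\Delta(b)\ge-2E\|b\|$, the theorem follows. ∎

## Concluding remarks

The simulations of [14] suggested that shrinkage toward a parametric family improves on the KM estimator, while [12] shows that uniform improvement is impossible. Theorems 4.1 and 5.1 measure the gap between these two statements. In large samples, shrinkage can be made to improve the risk everywhere except at lifetime distributions that are doubly exponentially close to degenerate on the interval. Admissibility of the KM estimator is thus a weak argument against using prior information.

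The results have limits. The integer $n_0$ supplied by the proof is very large, and $\tilde F_n$ is not proposed for use as it stands. It is not claimed to be a Bayes rule, and away from the guess the guaranteed gain is minute. The exponent $\kappa^*$ is sharp, but the constant in Theorem 4.1(b) is only an upper bound. The converse assumes the risk inequality at discrete pairs as well as continuous ones, and the case $\kappa=\kappa^*$ is not decided.

## APPENDIX

**Proof of Lemma 4.1.** First fix one pair $(\Sigma,J)$. The matrix

$$\Sigma J^{\mathsf T}(J\Sigma J^{\mathsf T})^{-1}J\Sigma$$

has rank $m$. Let $\mu_1\ge\dots\ge\mu_m>0$ be its nonzero eigenvalues, with orthonormal eigenvectors $u_i$. Subtracting it from $\Sigma$ leaves a nonnegative matrix of rank $p$. By Weyl's inequalities,

$$\mu_3+\dots+\mu_m\ge\tau(\Sigma). \tag{A.1}$$

By the singular value decomposition, there is an invertible $S$ such that $SJV$ is standard normal and $\Sigma J^{\mathsf T}S^{\mathsf T}$ has columns $\sqrt{\mu_i}\,u_i$. Put $z=Sx$, and seek $\gamma$ in the form $\sum_i\mu_i^{-1/2}g_i(z)u_i$. Then $\mathcal D\gamma$ equals

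$$\mathcal Eg=2\operatorname{div}g+|g|_\mu^2,\qquad|g|_\mu^2=\sum_ig_i^2/\mu_i.$$

This expression is convex in $g$.

*The gain.* We use Bhattacharya's [1] combination of nested James–Stein corrections. Let $z^{(j)}=(z_1,\dots,z_j,0,\dots,0)$ and $\mu_{m+1}=0$. For $t>0$ put

$$f^{(j)}(z)=-\frac{(j-2)z^{(j)}}{t+|z^{(j)}|^2},\qquad g^0=\sum_{j=3}^m(\mu_j-\mu_{j+1})f^{(j)}.$$

The field $g^0$ and each of its derivatives are bounded. Since $\sum_{j\ge i}(\mu_j-\mu_{j+1})=\mu_i$, the Cauchy–Schwarz inequality gives

$$\mathcal Eg^0\le\sum_{j=3}^m(\mu_j-\mu_{j+1})\{2\operatorname{div}f^{(j)}+|f^{(j)}|^2\}\le-\sum_{j=3}^m(\mu_j-\mu_{j+1})\frac{(j-2)^2}{t+|z^{(j)}|^2}. \tag{A.2}$$

For standard normal $z$ we have $E|z^{(j)}|^{-2}=1/(j-2)$. So as $t\downarrow0$, the expectation of the right side of (A.2) tends to $-(\mu_3+\dots+\mu_m)$.

*The decay.* Let $y=1+|z|^2$. For $0<a<1$, $\rho>0$ and $0<\epsilon<1$, put

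$$\psi(y)=y^{-a}(1+y/\rho)^{a-27},\qquad g^1=-\mu_m\frac{\psi}{y}\,z,\qquad g^2=(1-\epsilon)\psi^2g^0.$$

Then $0<\psi\le1$ and

$$0\le-y\psi'/\psi\le\min(27,\ a+27y/\rho).$$

It follows that $\operatorname{div}(z\psi/y)\ge(m-56)\psi/y\ge\psi/y$. Also $|g^1|_\mu^2\le\mu_m\psi/y$. Hence

$$\mathcal Eg^1\le-\mu_m\psi/y.$$

For $g^2$, completing the square gives

$$\begin{aligned}\mathcal Eg^2&\le(1-\epsilon)\{\psi^2\mathcal Eg^0-\epsilon\psi^2|g^0|_\mu^2+8\psi|\psi'|\sqrt{\mu_1y}\,|g^0|_\mu\}\\&\le(1-\epsilon)\psi^2\mathcal Eg^0+16\mu_1y\psi'^2/\epsilon.\end{aligned}$$

The last term is at most $\frac12\epsilon\mu_m\psi/y$ provided that

$$\psi\cdot(y\psi'/\psi)^2\le c_0:=\epsilon^2\mu_m/(32\mu_1). \tag{A.3}$$

To arrange (A.3), take $a$ with $4a^2\le c_0$. Next take $y_0$ with $27^2y_0^{-a}\le c_0$, and then any $\rho\ge27y_0/a$. For $y\le y_0$ we have $|y\psi'/\psi|\le2a$, and for $y>y_0$ we have $\psi\le y_0^{-a}$. So (A.3) holds for all $y$.

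By convexity, $g=(1-\epsilon)g^2+\epsilon g^1$ satisfies

$$\mathcal Eg\le(1-\epsilon)^2\psi^2\mathcal Eg^0-\tfrac12\epsilon\mu_m\psi/y. \tag{A.4}$$

Since $\mathcal Eg^0\le0$ and $\psi/y$ is of exact order $\omega(x)^{-56}$, this gives (b) for the fixed pair.

Choose $t$ and $\epsilon$ small, then $a$ small and $\rho$ large. As $a\to0$ and $\rho\to\infty$, $\psi$ tends to 1 pointwise. By (A.1), (A.2), (A.4) and dominated convergence, we can make (c) hold with $1/(2m)$ in place of $1/m$. The resulting $\gamma$ is $O(\omega^{-55})$, and its derivatives of orders one to three are $O(\omega^{-56})$.

*Dependence on $(\Sigma,J)$.* Because $\gamma'=O(\omega^{-56})$, the same $\gamma$ satisfies (b), with half the constant, on a neighborhood of the fixed pair. By continuity it also satisfies (c) on a neighborhood. Cover $\mathcal K$ by finitely many such neighborhoods, and combine the corresponding functions by a Lipschitz partition of unity in $(\Sigma,J)$. The combination satisfies (a), and convexity of $\mathcal D$ preserves (b) and (c). ∎
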